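# A Constant-Factor Algorithm for the Consecutive Ones Problem with Errors in Every Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a $(0,1)$-matrix, find an order of the rows that minimizes the largest number of entries that must be changed in any one column to make its ones consecutive. When the optimum is zero, this is the consecutive ones problem, which can be solved by PQ-trees or by the spectral algorithm of Atkins, Boman and Hendrickson. We give a deterministic polynomial time algorithm that comes within an absolute constant factor of the optimum on every matrix. Thus, if each column has at most $k$ false positives and false negatives, placed adversarially, the algorithm finds an order in which each column has $O(k)$, whatever the dimensions of the matrix. The method extracts from the data a smaller instance that is free of errors, solves it exactly, and places the rows by rounding a linear program. The constant is large. Some loss is unavoidable, since we show that deciding whether one change per column suffices is NP-complete. We also show that the unmodified spectral algorithm can turn one error per column into a number proportional to the number of rows. The approximation result extends to circular orders.

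## 1. Introduction.

Ordering problems in genome mapping and archeology often take the following form. The rows of a $(0,1)$-matrix are objects, such as probes or graves, and each column marks a set of objects that should be adjacent. With perfect data, an order that makes the ones in every column consecutive can be found in linear time [5]. Atkins, Boman and Hendrickson [3] showed that such an order can also be read from the Fiedler vector of a matrix built from the data. Their reason for preferring an eigenvector was that real data contain errors, and they asked how well spectral methods approximate ill-posed instances. In this paper we show that an exact solver, spectral or otherwise, can be made to tolerate errors in every column at the cost of a constant factor.

More precisely, let $V$ be the set of $n$ rows of a matrix $C$, and regard each of the $m$ columns as a subset of $V$. An *interval* of an order $\pi$ is a possibly empty set of consecutive rows. Define

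$$\mathrm{err}_\pi(S)=\min_{I\text{ an interval of }\pi}|S\triangle I|,\qquad \mathrm{opt}(C)=\min_\pi\max_S\ \mathrm{err}_\pi(S).$$

In the language of physical mapping, $\mathrm{opt}(C)\le k$ says that some map explains every clone with at most $k$ false positives and false negatives. Our main result, Theorem 5.1, is a polynomial time algorithm that returns an order with

$$\max_S\ \mathrm{err}_\pi(S)\le 15030\cdot\mathrm{opt}(C).$$

We make no assumption about the lengths of the columns, their overlaps, or the locations of the errors. In particular, every row and every column may be corrupted. We have not tried to optimize the constant.

To our knowledge, no approximation guarantee was previously known for this objective. Many noisy versions of the consecutive ones problem are NP-hard [12]. These include almost all versions that bound the number and length of the gaps in each column [16]. Hsu [13] gave an error-tolerant test that works under assumptions on the errors. Dom, Guo and Niedermeier [7] approximate the number of whole rows or columns to delete, with ratios that depend on the sparsity of the matrix. Chepoi and Seston [6] give a constant factor for fitting R-matrices (Robinson matrices) when every entry is perturbed by a small amount, which says nothing about a flipped bit. Statistical results such as [10, 17] assume random noise. Error bounds for each voter, vertex or column have been studied for single-peaked elections [9], correlation clustering [18] and binary low rank approximation [11].

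It is not clear in advance that a constant factor should be possible. Suppose that only zeros may be changed, and that the columns are the edges of a graph. The optimum is then the bandwidth minus one, and bandwidth is NP-hard to approximate within any constant [8]. Our theorem shows that this obstacle disappears when both kinds of change are allowed.

Section 2 collects the tools we need and shows that the plain spectral algorithm has no comparable guarantee. The theorem behind our method is proved in §3. It says that the columns can be laid out on a line before any row has been placed. The rows are placed in §4. The algorithm and a hardness result appear in §5, two related problems in §6, and open questions in §7.

## 2. Mathematical background.

We use two classical facts, together with the polynomial solvability of linear programs.

**THEOREM 2.1** ([5]). *In polynomial time one can decide whether $\mathrm{opt}(C)=0$ and, if so, find an order in which every column is an interval.*

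The algorithm Spectral-Sort of [3], applied to $CC^t$, also finds such an order when eigenvectors are computed exactly. Either method can be used below, since our analysis applies to any order that the exact solver returns.

The second fact is the integrality of network flows. If a network with integer capacities on its arcs and nodes can route integer supplies to a sink, then it can do so with an integral flow, and this flow can be found in polynomial time.

We will repeatedly use the following observation. Suppose that a set is built from $j$ sets by intersections and differences, and that each of the $j$ sets is changed in at most $k$ elements. Then the result changes in at most $jk$ elements.

The next example shows why the spectral algorithm should not be applied to the raw data.

**LEMMA 2.2.** *For every even $n\ge4$ there is a matrix $C$ with $n$ rows and $\mathrm{opt}(C)\le1$ on which Spectral-Sort leaves a column with error at least $n/2-1$.*

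*Proof.* Take $r$ copies of each column $\{i,i+1\}$, and one column $O$ consisting of the odd rows. If the odd rows are listed first, every column has error at most one. The Laplacian of $CC^t$ is $r$ times the Laplacian of a path, plus a fixed matrix. The Fiedler value of a path is simple and its Fiedler vector is strictly monotone, so the same holds for $CC^t$ when $r$ is large. The algorithm therefore returns $1,\dots,n$ or its reverse. An interval of this order that contains $j$ odd rows contains at least $j-1$ even rows. Hence $O$ has error at least $n/2-1$. □

No individual row can be trusted, since it may be wrong in every column. However, a large set defined by only a few columns must be mostly correct. We will use such sets in place of rows.

## 3. The key theorem.

Fix an integer $k\ge1$. The constructions in this section use only $C$ and $k$. For their analysis we assume that $\mathrm{opt}(C)\le k$ and fix an order that attains the optimum, which we call the *hidden order*. We identify $V$ with $\{1,\dots,n\}$ in this order. For each column $S$ we fix an interval $J_S$ with $|S\triangle J_S|\le k$.

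A *basic set* is either a column $S$, or a difference $S\setminus T$ of two columns with $|T\setminus S|>2k$. This inequality implies $J_T\not\subseteq J_S$, so $J_S\setminus J_T$ is an interval. A *candidate* is an intersection of two basic sets, not necessarily distinct.

Each candidate $W$ is kept together with its defining formula. Let $J_W$ be the result of applying that formula to the hidden intervals. Then $J_W$ is an interval and $|W\triangle J_W|\le4k$. For a column $S$, the numbers $|W\cap S|$ and $|W\setminus S|$ are therefore within $5k$ of their hidden counterparts. For the intersection of two candidates the corresponding bound is $8k$.

Let $\mathcal J$ be the family of nonempty intervals $J_W$. A nonempty intersection of finitely many intervals equals the intersection of two of them. Consequently $\mathcal J$ *is closed under nonempty intersections.*

Call a candidate $W$ *flat* if $|W|\ge110k$ and every column $S$ satisfies

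$$|W\cap S|\le120k\quad\text{or}\quad|W\setminus S|\le5k.$$

We scan the flat candidates in order of nondecreasing size, as in the Vitali covering lemma. A flat candidate $W$ is accepted as a *marker* unless $|W\cap W'|>\frac35|W'|$ for some marker $W'$ accepted earlier. Distinct markers thus satisfy

$$|W\cap W'|\le\tfrac35\min(|W|,|W'|).\tag{1}$$

We say that a column $S$ *holds* a marker $W$ if $|S\cap W|>|W|/2$. In that case $|J_S\cap J_W|>|W|/2-5k>0$.

The first lemma shows that there are enough markers.

**LEMMA 3.1.** *Let $J\in\mathcal J$ have at least $114k$ elements. Then some marker is held by every column $S$ with $J\subseteq J_S$, and by no column $T$ with $J\cap J_T=\emptyset$.*

*Proof.* Among the members of $\mathcal J$ that lie in $J$ and have at least $114k$ elements, choose a shortest one, $J_{W'}$. Then $|W'|\ge110k$. For any column $S$, closure under intersection shows that $J_{W'}\cap J_S$ either equals $J_{W'}$ or has fewer than $114k$ elements. So $|W'\setminus S|\le5k$ or $|W'\cap S|<119k$, and $W'$ is flat. Hence there is a marker $W$, possibly $W'$ itself, with $|W\cap W'|>\frac35|W|$.

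If $J\subseteq J_S$, then $|W'\setminus S|\le5k$, and so $|W\cap S|>\frac35|W|-5k>|W|/2$. If $J\cap J_T=\emptyset$, then $|W'\cap T|\le5k$, and so $|W\cap T|<\frac25|W|+5k<|W|/2$. □

For distinct markers $W$ and $W'$, put $\mu=\min(|W|,|W'|)$. By (1),

$$|J_W\cap J_{W'}|\le\tfrac35\mu+8k<\mu-4k.$$

Neither hidden interval contains the other. The markers therefore have a linear order $\prec$ in which both the left and the right endpoints of their hidden intervals strictly increase.

**LEMMA 3.2.** *Let $W'\prec W$ be markers, and let the column $S$ hold $W'$. Suppose that either $S$ holds a marker $W''\succ W$, or $J_S$ contains a row to the right of $J_W$. Then $|S\cap W|>|W|/2+2k$.*

*Proof.* Let $Y$ be the set of elements of $J_W$ to the left of $J_S$, and suppose that $Y$ is nonempty. Since $J_S$ meets $J_{W'}$, the sets $Y$ and $J_S\cap J_{W'}$ are disjoint subsets of $J_W\cap J_{W'}$. With $\mu$ as above,

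$$|Y|<\tfrac35\mu+8k-\left(\tfrac12|W'|-5k\right)\le\tfrac1{10}|W|+13k.$$

This bound is also true if $Y$ is empty. The same bound holds for the elements of $J_W$ to the right of $J_S$: under the first hypothesis by symmetry, and under the second because there are none. Hence $|W\setminus S|<\frac15|W|+31k$. Since $\frac3{10}|W|\ge33k$, the result follows. □

By Lemma 3.2, the markers held by any one column are consecutive in $\prec$. The incidence matrix between markers and columns thus has the consecutive ones property *exactly*. Applying Theorem 2.1 to it, we obtain an order $W_1,\dots,W_r$ in which each column holds a consecutive set of markers. We call this the *computed order*. It may be very different from $\prec$.

Next we build a line $P$ of *slots*. It consists of a first slot $*$, followed by the pairs $(i,j)$ with $1\le i\le r$ and $|j|\le n+1$ in lexicographic order. If $S$ holds precisely $W_a,\dots,W_b$, let $I_S$ be the interval of slots from $(a,-|S|)$ to $(b,|S|)$. If $S$ holds no marker, let $I_S=\emptyset$. For $s\ge0$ we then have

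$$(i,s)\in I_S\iff S\text{ holds }W_i,\text{ and either }S\text{ holds }W_{i+1}\text{ or }|S|\ge s.\tag{2}$$

The same statement holds for $(i,-s)$ with $W_{i-1}$ in place of $W_{i+1}$.

**THEOREM 3.3.** *If $\mathrm{opt}(C)\le k$, then for any computed order there is a map $\varphi:V\to P$ such that $|S\triangle\varphi^{-1}(I_S)|\le501k$ for every column $S$.*

*Proof.* Fix a row $x$, and let $N$ be the set of integers in $[x-125k,x+125k]$. Define two families of columns,

$$\mathcal D=\{S: N\subseteq J_S\},\qquad\mathcal F=\{T: N\cap J_T=\emptyset\}.$$

We will find a slot $\varphi(x)$ that lies in $I_S$ for every $S\in\mathcal D$ and in $I_T$ for no $T\in\mathcal F$. This is enough. A given column $S$ belongs to neither family for at most $500k$ rows $x$, so $|J_S\triangle\varphi^{-1}(I_S)|\le500k$.

If $\mathcal D$ is empty we take $\varphi(x)=*$. So assume that it is nonempty.

**Case 1: $x\in J_W$ for some marker $W=W_i$.** We take $\varphi(x)=(i,0)$. Note that either $J_W\subseteq N$ or $|J_W\cap N|>125k$.

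Let $S\in\mathcal D$. In the first alternative $|W\setminus S|\le5k$. In the second, $|W\cap S|>120k$, and flatness again gives $|W\setminus S|\le5k$. So $S$ holds $W$.

Suppose that some $T\in\mathcal F$ holds $W$. Then $J_W$ meets $J_T$, so the second alternative applies. This gives $|W\cap T|>|W\setminus T|>120k$, contrary to flatness.

In the remaining cases, each marker is a *left* or a *right* marker according to the side of $x$ on which its hidden interval lies. A column in $\mathcal F$ holds markers of at most one kind. The interval $J^*=\bigcap_{S\in\mathcal D}J_S$ belongs to $\mathcal J$ and contains $N$. By Lemma 3.1, the set $\mathcal H$ of markers held by all columns of $\mathcal D$ is nonempty. It is consecutive both in $\prec$ and in the computed order.

**Case 2: $\mathcal H$ contains markers of both kinds.** Then it contains markers $W_i$ and $W_{i+1}$ of different kinds. By (2), the slot $(i,n+1)$ has the required property.

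**Case 3: $\mathcal H$ contains markers of only one kind.** By reversing the hidden order if necessary, we may assume that they are left markers. By Lemma 3.2, $\mathcal H$ is a final segment of the left markers under $\prec$. Let $W^-$ be the last left marker outside $\mathcal H$, if there is one.

For $S\in\mathcal D$ and $T\in\mathcal F$ we have $N\subseteq J_S\setminus J_T$, and so

$$|S\setminus T|>248k.\tag{3}$$

We make three observations about a column $T\in\mathcal F$.

(i) *If $T$ holds a marker in $\mathcal H$ and a marker outside $\mathcal H$, then $W^-$ exists and $T$ holds it.* Indeed, the markers held by $T$ are then left markers, and they are consecutive in $\prec$.

(ii) *If $T$ holds every marker in $\mathcal H$, then $|T\setminus S|\le2k$ for all $S\in\mathcal D$.* Otherwise $S\setminus T$ is a basic set for some $S\in\mathcal D$. Then $J^*\cap(J_S\setminus J_T)$ belongs to $\mathcal J$ and contains $N$. Lemma 3.1 now gives a marker in $\mathcal H$ that $T$ does not hold.

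(iii) *If $|T|\ge|S|$ for some $S\in\mathcal D$, then $T$ holds a marker outside $\mathcal H$.* By (3), $T\setminus S$ is a basic set, and $|T\setminus S|\ge|S\setminus T|>248k$. So $J_T\setminus J_S$ belongs to $\mathcal J$ and has more than $246k$ elements. Lemma 3.1 gives a marker held by $T$ and not by $S$.

We may assume that $W^-$, if it exists, precedes $\mathcal H$ in the computed order. The other possibility is handled by the mirror image of (2). Let $W_i$ be the last marker of $\mathcal H$ in the computed order, put $s=\min_{S\in\mathcal D}|S|$, and take $\varphi(x)=(i,s)$. By (2), this slot lies in $I_S$ for all $S\in\mathcal D$.

Suppose that it also lies in $I_T$ for some $T\in\mathcal F$. Then $T$ holds $W_i$, and either $T$ holds $W_{i+1}$ or $|T|\ge s$. In both cases $T$ holds a marker outside $\mathcal H$, using (iii) in the second. By (i), $T$ holds $W^-$. Since $\mathcal H$ lies between $W^-$ and $W_i$ in the computed order, $T$ holds all of $\mathcal H$. Now (ii) and (3) give $|T|<s$, so $T$ must hold $W_{i+1}$.

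The marker $W_{i+1}$ is therefore a left marker outside $\mathcal H$, and it is different from $W^-$. Hence $W_{i+1}\prec W^-\prec W_i$, and Lemma 3.2 gives $|T\cap W^-|>|W^-|/2+2k$. By (ii), every $S\in\mathcal D$ then holds $W^-$. This contradicts $W^-\notin\mathcal H$. □

Theorem 3.3 shows that the computed intervals are good, but its map $\varphi$ depends on the hidden order. We remove this dependence in the next section.

## 4. Placing the rows.

Number the slots $1,\dots,|P|$. A *fractional placement* assigns to each row $v$ a probability distribution $y_v$ on $P$. The *charge* of $v$ to a column $S$ is $y_v(P\setminus I_S)$ if $v\in S$, and $y_v(I_S)$ if $v\notin S$. We consider the linear constraints

$$\sum_{v\in S}y_v(P\setminus I_S)+\sum_{v\notin S}y_v(I_S)\le K\qquad\text{for every column }S.\tag{4}$$

If $\mathrm{opt}(C)\le k$, Theorem 3.3 shows that (4) is feasible with $K=501k$.

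The usual analysis of independent rounding adds an error that grows with $m$, so we round with a flow instead. The use of quantiles follows the filtering idea of Lin and Vitter [15], and rounding by an integral flow is familiar from Shmoys and Tardos [19]. The sweep that merges adjacent blocks is adapted from data structures for three-sided range queries [2].

**THEOREM 4.1.** *Let the $I_S$ be any intervals of $P$, and let $K$ be a positive integer. From a fractional placement satisfying (4), one can compute in polynomial time a map $\psi:V\to P$ with $|S\triangle\psi^{-1}(I_S)|\le30K$ for every column $S$.*

*Proof.* For $1\le i\le5$, let $q_i(v)$ be the first slot $p$ with $y_v([1,p])\ge i/10$. Omitting the argument $v$, we have

$$y_v([1,q_1])\ge\tfrac1{10},\qquad y_v([q_i,q_{i+1}])>\tfrac1{10}\quad(1\le i\le4),\qquad y_v([q_5,|P|])>\tfrac12.\tag{5}$$

For a slot $t$ and a set $X$ of slots, define

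$$M_t(X)=\sum_{v:\ q_5(v)>t}y_v(X).$$

If $I_S=[a,b]$ and $q_5(v)>b$, then $y_v(I_S)<1/2$. So $y_v(I_S)$ is at most the charge of $v$ to $S$, whether or not $v\in S$. Hence

$$M_b(I_S)\le K.\tag{6}$$

**Stage 1: the blocks.** We build a laminar family of intervals of slots, called *blocks*. At each time $t=1,\dots,|P|$ we perform two steps.

- Every slot $p\le t$ that is not yet in a block and has $M_t(\{p\})\le K$ becomes a block.
- As long as two adjacent maximal blocks have a union $B$ with $M_t(B)\le K$, we add $B$ as a new block, with the two old blocks as its children.

Let $t(B)$ be the time at which $B$ is created. Then $B\subseteq[1,t(B)]$ and $M_{t(B)}(B)\le K$.

We claim that $I_S=[a,b]$ is covered by at most two blocks created by time $b$. By (6), each of its slots is in a block at the end of time $b$. If $I_S$ met three of the blocks that are then maximal, it would contain the last two, since no block yet extends beyond $b$. By (6), those two would have been merged.

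**Stage 2: the flow.** Call a row $v$ *active* for a block $B$ if $q_5(v)>t(B)$. If $v$ is active for $B$, call $B$ *light* for $v$ if $y_v(B)\le1/10$, and *heavy* for $v$ otherwise. Every block inside a light block is also light for $v$.

Form a network whose nodes are the rows, the blocks, the slots and a sink. Each row supplies one unit of flow. The arcs are as follows.

- Row $v$ has an arc to each maximal light block for $v$ that meets $[q_2,q_3]$. It also has an arc to each slot of $[q_2,q_3]$ that lies in no light block for $v$.
- Each block has arcs to its two children or, if it is a singleton, to its slot.
- Each slot has an arc to the sink.

Only the blocks have capacities. The capacity of $B$ is $\lceil10\ell(B)\rceil$, where $\ell(B)$ is the sum of $y_v(B)$ over the rows $v$ for which $B$ is light.

Let $z_v$ be $y_v$ conditioned on $[q_2,q_3]$. By (5), $z_v\le10y_v$. Send $z_v(p)$ units from $v$ to each slot $p$ along the unique available path. The flow from $v$ passes only through blocks that are light for $v$, so the capacities are respected. An integral flow therefore exists. Let $\psi(v)$ be the slot reached by the unit that starts at $v$.

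By (5), a light block that meets $[q_2,q_3]$ lies inside $[q_1,q_4]$. Hence

$$q_1(v)\le\psi(v)\le q_4(v).\tag{7}$$

We claim that for each block $B$, at most $10K$ rows active for $B$ are mapped into $B$. If $B$ is light for $v$ and $\psi(v)\in B$, then the path of $v$ passes through $B$. There are at most $\lceil10\ell(B)\rceil$ such rows. Let $h$ be the number of rows for which $B$ is heavy. Then

$$h+10\ell(B)\le10M_{t(B)}(B)\le10K.$$

Since $h$ and $10K$ are integers, $h+\lceil10\ell(B)\rceil\le10K$, which proves the claim.

**Stage 3: counting the errors.** If $I_S$ is empty, then $|S|\le K$ by (4). Otherwise let $I_S=[a,b]$. There are three kinds of misplaced row.

1. Suppose $v\in S$ and $\psi(v)\notin I_S$. By (7), $I_S$ is disjoint from $[1,q_1]$ or from $[q_4,|P|]$. So the charge of $v$ is at least $1/10$.
2. Suppose $v\notin S$, $\psi(v)\in I_S$ and $q_5(v)\le b$. By (7), $[q_4,q_5]\subseteq I_S$. So the charge of $v$ is again at least $1/10$.
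3. Suppose $v\notin S$, $\psi(v)\in I_S$ and $q_5(v)>b$. Then $v$ is active for the at most two blocks that cover $I_S$, and it is mapped into one of them.

By (4), at most $10K$ rows are of the first two kinds. By Stage 2, at most $20K$ are of the third. □

## 5. An approximation algorithm for the consecutive ones problem.

The two preceding sections combine to give the algorithm **Marker-Sort**, shown in Fig. 1.

```
     Input:   C, a (0,1)-matrix with n rows
     Output:  an order of the rows
(1)  if C has the consecutive ones property
(1)      return an order that exhibits it
     for k := 1 : n
(2)      list the candidates and select the markers
(3)      order the markers so that each column holds a consecutive set
(3)      if there is no such order, go to the next k
(4)      build the slots P and the intervals I_S
(4)      solve the linear constraints for a fractional placement, K = 501k
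(4)      if they are infeasible, go to the next k
(5)      round the placement to a map psi
(5)      return the rows sorted by psi, with ties broken arbitrarily
     end
```

Fig. 1. Algorithm **Marker-Sort**.

**THEOREM 5.1.** *On every $(0,1)$-matrix $C$, Marker-Sort runs in deterministic polynomial time and returns an order $\pi$ with*

$$\max_S\ \mathrm{err}_\pi(S)\le15030\cdot\mathrm{opt}(C).$$

*Proof.* Step (1) handles the case $\mathrm{opt}(C)=0$. Otherwise, consider the iteration with $k=\mathrm{opt}(C)$. Step (3) succeeds by Lemma 3.2, and step (4) succeeds by Theorem 3.3. So the algorithm reaches step (5) for some $k\le\mathrm{opt}(C)$.

Theorem 4.1 makes no assumption about a hidden order, and so it applies for this $k$. Each set $\psi^{-1}(I_S)$ is an interval of the returned order, and it differs from $S$ in at most $30\cdot501k=15030k$ rows.

There are $O(m^4)$ candidates. The marker matrix, the linear program and the flow network therefore have polynomial size. Steps (1) and (3) take polynomial time by Theorem 2.1. □

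Exact optimization is hard already at the first nonzero value.

**THEOREM 5.2.** *Deciding whether $\mathrm{opt}(C)\le1$ is NP-complete. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm achieves a ratio less than $2$.*

*Proof.* Membership in NP is clear. We reduce from the satisfiability of formulas with three literals in each clause and exactly two occurrences of each literal, which is NP-complete [4]. At first we allow two types of column. An *exact* column must be an interval, and a *loose* column may have error one. Below, a *pair* means two new rows that form an exact column.

- For each occurrence $o$ of a literal, create a row $y_o$, a pair $P_o$, and the exact column $P_o\cup\{y_o\}$.
- For each variable, create a pair $X$. For each positive occurrence $o$ and negative occurrence $o'$ of the variable, create the loose column $X\cup\{y_o,y_{o'}\}$.
- For each clause $c$, create a row $z_c$. For each occurrence $o$ in $c$, create a pair $A_o$ and the loose column $A_o\cup\{z_c,y_o\}$.

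Suppose that the formula has a satisfying assignment. For each variable, with false occurrences $o$ and $o'$, form the string $P_o\,y_o\,X\,y_{o'}\,P_{o'}$. For each clause, choose a true occurrence $o$, and form the strings $A_o\,y_o\,P_o$ and $A_{o'}\,z_c\,A_{o''}$, where $o'$ and $o''$ are its other occurrences. For each remaining $y_o$, form $y_o\,P_o$. Any concatenation of these strings is a valid order.

Conversely, take a valid order. Each $y_o$ has a neighbor in $P_o$, and so it has at most one other neighbor. Consider a loose column $A\cup\{u,w\}$, where $A$ is its pair. If neither $u$ nor $w$ is adjacent to $A$, then up to reversal and exchange of $u$ and $w$, the order contains the string $A\,f\,u\,w$ for some row $f$. Here $u$ cannot be a row $y_o$, since that would force $f\in P_o$ and separate $f$ from its partner. We conclude two things.

- Each variable pair $X$ is adjacent to $y_o$ or $y_{o'}$ for every positive $o$ and negative $o'$. So it is adjacent to both positive occurrences or to both negative ones. Set the variable so that these two occurrences are false.
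- For each occurrence $o$ in a clause $c$, either $A_o$ is adjacent to $z_c$, or $y_o$ is adjacent to $A_o$ or $z_c$.

The row $z_c$ has at most two neighbors, so the second alternative holds for some $o$ in $c$. This $y_o$ is not adjacent to its variable pair, so $o$ is true. The formula is therefore satisfied.

To eliminate the exact columns, take five disjoint copies of the construction, and add a single new row $\omega$ to every exact column. A valid order for the original instance yields an order with all errors at most one, with $\omega$ placed last.

Conversely, suppose that all errors are at most one. Consider a modified exact column $E\cup\{\omega\}$ and an interval within distance one of it. If the interval omits $\omega$, it equals $E$. If it contains $\omega$, then, because $|E|\ge2$, some row of $E$ lies within two positions of $\omega$. This can happen for at most four copies. In a remaining copy every exact column is an interval, and the restriction of the order to that copy is valid. □

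## 6. Related ordering problems.

### 6.1. The circular ones problem.

Define the circular optimum by arranging the rows on a circle and replacing intervals by arcs, including $\emptyset$ and $V$. Tucker [20] reduced the exact circular problem to the linear one by complementing the columns that contain a chosen row. With errors, a single row is unreliable, but a majority vote can take its place.

**THEOREM 6.1.** *The circular optimum can be approximated within a factor $150300$ in polynomial time.*

*Proof.* Let $W$ range over the single rows and the intersections of two sets, each of which is a column or the complement of a column. For each $W$, complement every column that contains more than half of $W$, run Marker-Sort, and close the resulting order into a circle. Return the best circle found. Complementing a column does not change its circular error. So it suffices to show that if the circular optimum is $k$, then some $W$ gives a linear instance with optimum at most $10k$.

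If $k=0$, any single row will do. Otherwise fix an optimal circle, and a hidden arc for each column. Call a column *trivial* if its arc or the complementary arc has fewer than $9k$ elements. Such a column and its complement are within $10k$ of $\emptyset$ or $V$, so they cause no difficulty. We may assume that some column is nontrivial.

Let $\mathcal A$ consist of the hidden arcs of the nontrivial columns and their complements, and let $J_0$ be a shortest member of $\mathcal A$. Cut the circle just before the first row $x$ of $J_0$. If $J\in\mathcal A$ contains $x$, then $J\cap J_0$ is an initial segment of $J_0$, for otherwise the complement of $J$ would be shorter than $J_0$. Among these initial segments, let $Z$ be the shortest with at least $9k$ elements. Let $W$ be the corresponding intersection of columns or complements. Then $|W\triangle Z|\le2k$ and $|W|\ge7k$.

For a nontrivial column, let $J$ be whichever of its two arcs contains $x$, and let $U$ be the corresponding column or complement. The complement of $J$ is an interval of the cut order. If $|J\cap J_0|<9k$, then $J$ is also within $9k$ of an interval, and either outcome of the vote gives error at most $10k$. Otherwise $Z\subseteq J$, and so $|W\setminus U|\le3k<|W|/2$. The vote then selects $V\setminus U$, whose error is at most $k$. □

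### 6.2. Q-matrices.

A *Q-matrix* is a matrix whose columns are unimodal, that is, nondecreasing and then nonincreasing. This is Kendall's model for abundance data [14]. Theorem 5.1 extends to such data when a bounded number of entries in each column are arbitrarily wrong.

**THEOREM 6.2.** *Let $C$ have rational entries in $[0,1]$. Suppose that changing at most $k$ entries in each column and permuting the rows makes $C$ a Q-matrix. Then in polynomial time one can find a row order in which every column is within $\ell_1$ distance $75150k$ of a unimodal sequence.*

*Proof.* Apply Marker-Sort to the level sets $S_\theta=\{v:c_v>\theta\}$, for $0\le\theta<1$, of all columns $c$. Each column has at most $n+1$ distinct level sets. The level sets of a unimodal sequence are intervals, so this instance has optimum at most $k$. We obtain an order in which each $S_\theta$ is within $K=15030k$ of an interval $I_\theta$.

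Fix a column, and call a level set *large* if it has more than $5K$ elements. If there are any large level sets, let $S_\eta$ be the smallest, and let $x$ be a middle element of $I_\eta$. Then $|I_\eta|>4K$. For every large $S_\theta$ we have $|I_\eta\setminus I_\theta|\le2K$, and hence $x\in I_\theta$.

For a large $S_\theta$, let $I'_\theta$ be the union of the intervals assigned to the large level sets contained in $S_\theta$. These intervals all contain $x$, so $I'_\theta$ is an interval and is the union of two of them. It follows that $|S_\theta\triangle I'_\theta|\le3K$. For the other level sets put $I'_\theta=\emptyset$.

The intervals $I'_\theta$ are nested, so $u_v=\int_0^1\mathbf 1[v\in I'_\theta]\,d\theta$ is unimodal. Finally,

$$\|c-u\|_1\le\int_0^1|S_\theta\triangle I'_\theta|\,d\theta\le5K.\qquad\square$$

An R-matrix with entries in $[0,1]$ has unimodal columns once its diagonal is set to one. Theorem 6.2 therefore applies to similarity matrices with at most $k$ corrupted entries in each column. The conclusion concerns each column separately, and the fitted matrix need not be symmetric.

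## 7. Open problems and future work.

The best achievable ratio lies between $2$ and $15030$ unless $\mathrm P=\mathrm{NP}$. A much smaller constant, and a way to avoid listing all $O(m^4)$ candidates, would be needed to make the method practical.

Our theorem uses one error bound for all columns. We do not know whether a constant factor is possible when each column has its own bound, for instance a fixed fraction of its length. Nor does our argument give a constant factor for the total number of changed entries. In both problems, markers of many different sizes would have to be fitted together.

Finally, a chimeric clone is a union of distant intervals, and it can be far from every single interval. Such columns are an important source of error in physical mapping [1, 12], and it would be valuable to handle them together with the errors considered here.
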